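\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myrule}{Rule}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\nopagebreak\hfill\rule{1ex}{0.8em}\par\medskip}

\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Sim}{\operatorname{Sim}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\NAND}{\operatorname{NAND}}
\newcommand{\nc}{\ensuremath{\mathrm{NC}^1}}
\newcommand{\szk}{\ensuremath{\mathrm{SZK}}}
\newcommand{\szkl}{\ensuremath{\mathrm{SZK_L}}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{When Can a Deterministic Price Graph Look Random?\\
Passive Markets and One-Way Functions in \nc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aspnes, Fischer, Fischer, Kao, and Kumar showed that their agent-based
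stock market is hard to predict on certain exponentially unlikely price
histories. They suggested that prices might be deterministic and yet look
random to efficient algorithms. We determine when this can happen on the
histories that the market itself generates. We work in the setting of their
hardness theorem: each strategy is present independently with probability
$1/2$, the strategies are passive (they ignore prices), and the price moves
by a fixed increment toward the majority.

We prove unconditionally that such a market, of size polynomial in $n$ and
$1/\epsilon$, can display the value of any \nc{} function of $n$ hidden
populations and nothing else, up to statistical error $\epsilon$. Two
characterizations follow. First, against polynomial-size circuits, one-way
functions in \nc{} are necessary and sufficient for there to be such markets
whose final stretch of prices is determined by the past but
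indistinguishable from a lazy random walk, both up to any chosen
inverse-polynomial error. Second, the promise problem of deciding whether an
unbounded observer can predict a given market is complete for \szkl, the
logspace version of statistical zero knowledge. If the strategies are
circuits that react to prices, the answers become general one-way functions
and \szk.
\end{abstract}

\section{Introduction}

Whether a price graph that looks random really is random is an old question
in finance (see \cite{HLV,Maymin} for computational viewpoints). Aspnes,
Fischer, Fischer, Kao, and Kumar \cite{AFFKK} studied it in a model where the
trading strategies are public, the number of traders following each strategy
is hidden, and the price responds to the net order. They proved that with
many strategies, prediction is complete for a class BCPP that contains NP
(it is the class $\mathrm{BPP_{path}}$ of \cite{HHT}). This holds even when
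all strategies are \emph{passive}, i.e., follow schedules fixed in advance.
On this basis they raised the possibility that prices are essentially
deterministic but appear random to every efficient algorithm.

Their theorem does not establish this possibility, because the reduction
chooses the history. It assigns a hidden bit to each gate of a circuit and
then writes down a history that certifies all these bits to be correct. With
$s$ gates, the market produces that history with probability less than
$2^{-s}$. A forecaster could fail on every such history and never be caught.
This paper asks how much of the hardness survives when the history is drawn
from the market.

There is reason to expect that little survives. Under the fixed increment
rule, a passive market is a circuit of depth one: each day's move is the sign
of a sum and difference of independent fair bits. No move is fed into
another, and every move is monotone in each bit, so that not even the parity
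of two bits can be computed.

We show that such a market can nevertheless carry out any \nc{} computation
in secret. Given branching programs for a function $f$ and an error
$\epsilon$, we construct a passive market whose history reveals the value of
$f$ on designated hidden bits and, up to error $\epsilon$, nothing else about
them (Theorem~\ref{thm-passive}). Its size is polynomial in the size of the
programs and in $1/\epsilon$, and no strategy in it ever both buys and sells.
The main device is a \emph{lock}, which lets traders who never look at the
price disclose a bit only if earlier prices satisfy a condition. Size
polynomial in $1/\epsilon$ is unavoidable (Theorem~\ref{thm-error}). The
price rule also matters. With proportional increments, which are just as hard
in the worst case \cite{AFFKK}, no passive market can treat even one AND gate
in this way (Theorem~\ref{thm-pi}).

The construction identifies the exact assumption behind the suggestion of
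\cite{AFFKK} for passive fixed-increment markets
(Theorem~\ref{thm-equivalence}). Suppose that \nc{} contains a function that
is one-way against polynomial-size circuits, as follows from the usual
assumptions on factoring, discrete logarithms, or lattices \cite{AIK}. Then
there are markets in which, after a warm-up period, polynomially many further
moves are determined by the past and yet are indistinguishable from a lazy
random walk, both up to any chosen inverse-polynomial error. Conversely, any
inverse-polynomial gap between efficient and optimal prediction yields a
one-way function in \nc. We also obtain a completeness theorem that needs no
assumption: telling a highly predictable market from a poorly predictable one
is complete for \szkl{} (Theorem~\ref{thm-szk}). If the strategies are
circuits that react to prices, then under either price rule the corresponding
answers are general one-way functions and \szk{}
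(Theorems~\ref{thm-active-equivalence} and~\ref{thm-szk}).

The closest earlier work is in parallel cryptography. Ishai and Kushilevitz
\cite{IK00,IK02} introduced randomized encodings and built them from
polynomials of degree three. Applebaum, Ishai, and Kushilevitz \cite{AIK}
used these to turn any one-way function in \nc{} into one whose output bits
each read four input bits. Those output bits depend on exclusive-or, which a
market lacks. Additive randomized encodings \cite{HIKR,BEGI} combine the
inputs by a single sum, but each input first passes through an arbitrary
local randomized encoder, which a market also lacks. Goldreich and Izsak
\cite{GI} obtained monotone one-way functions from arbitrary ones, using
circuits of unrestricted depth. Single-layer networks with random weights
have been studied through lattice assumptions \cite{VV} and through lower
bounds for online algorithms \cite{BBM}. We know of no earlier general
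encoding by one layer of threshold gates. That encoding is our main technical
contribution, and the characterizations are deduced from it with standard
tools, which we credit where they are used.

Section~\ref{sec-model} recalls the model and defines what it means for a
market to encode a function. Section~\ref{sec-reduction} constructs the
encodings and proves their limits. Section~\ref{sec-prediction} applies them
to prediction, and Section~\ref{sec-future} lists some open problems.

\section{The Market Model}\label{sec-model}

\subsection{Defining the Model}

We use the arbitrary-strategy (AS) model of \cite{AFFKK}, with the population
distribution of its hardness results and with unit of price change $1$. A
market has $h$ strategies and runs for finitely many days.

\begin{myrule}{\bf(Populations)}\rm\
Strategy $i$ is followed by $X_i$ traders. The $X_i$ are independent uniform
bits, drawn once and hidden from the observer.
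\end{myrule}

\begin{myrule}{\bf(Orders)}\rm\
On day $j$, strategy $i$ issues an order $S^i_j\in\{+1,0,-1\}$ to buy, hold,
or sell. In a \emph{passive} market the orders are constants, given as a
matrix. In an \emph{active} market they are computed from the earlier prices
by given Boolean circuits. The \emph{size} of a market is the length of this
description.
\end{myrule}

\begin{myrule}{\bf(Prices)}\rm\
The \emph{move} on day $j$ is the price change $P_j-P_{j-1}$. It equals
$\sgn(\sum_i S^i_jX_i)\in\{-1,0,+1\}$ under the \emph{fixed increment} (FI)
rule, and $\sum_i S^i_jX_i$ under the \emph{proportional increment} (PI)
rule.
\end{myrule}

The \emph{history} $H(X)$ is the sequence of moves. A \emph{buyer} is a
strategy that never sells, and a \emph{seller} is one that never buys. A
market is \emph{one-sided} if each of its strategies is a buyer or a seller.

\subsection{Markets as Randomized Encodings}

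We write $\Delta$ for total variation distance. The next definition is that
of a statistical randomized encoding \cite{IK00,AIK}, with the added demand
that the decoder never gives a wrong answer.

\begin{definition}\label{def-encoding}\rm
Split the populations as $X=(x,r)$ with $x\in\bits^n$, and let $f$ be a
function on $\bits^n$. The market \emph{$\epsilon$-encodes} $f$ if there are
a circuit $\Dec$ and a randomized circuit $\Sim$ such that for every $x$:
\begin{enumerate}
\item $\Dec(H(x,r))\in\{f(x),\perp\}$ for every $r$, and the outcome $\perp$
has probability at most $\epsilon$ for uniform $r$;
\item $\Delta\bigl(H(x,r),\Sim(f(x))\bigr)\le\epsilon$ for uniform $r$.
\end{enumerate}
To \emph{construct} an encoding is to output the market, $\Dec$, and $\Sim$.
\end{definition}

\section{Reductions from Programs to Markets}\label{sec-reduction}

Section~\ref{sec-sums} shows how a market can reveal a sum of hidden bits
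modulo a constant while concealing the bits. Section~\ref{sec-locks} shows
how a passive FI market can reveal a parity only when such a sum is divisible
by $4$. Section~\ref{sec-gate} combines the two into a nonlinear gate, from
which Section~\ref{sec-programs} builds general computations.

We identify a strategy with its population bit, and we declare each bit to be
a buyer or a seller when we introduce it. A \emph{form} is a sum of distinct
bits in which buyers have coefficient $+1$ and sellers have coefficient $-1$.
To \emph{post} a form $e$ is to add a day on which exactly the strategies in
$e$ trade, so that the move is $\sgn(e)$. A market obtained by posting forms
is passive and one-sided. A \emph{fresh} bit is a new strategy, and so is
uniform and independent of all earlier ones. The price rule is FI unless
stated otherwise.

\subsection{Revealing Sums and Residues}\label{sec-sums}

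Forms have no constant terms, so we must manufacture constants. A
\emph{counter} $T$ of length $K$ consists of $K$ fresh bits, all buyers or
all sellers, each of which is posted alone and is therefore public. For
$0\le j\le K$, let $T(j)$ be the number of ones among its first $j$ bits. The
counter is \emph{full} if $T(K)\ge K/4$, in which case $T$ takes every
integer value in $[0,K/4]$. By Hoeffding's inequality, it is full except with
probability at most $e^{-K/8}$.

To \emph{publish} a form $y$ with values in $[-1,L]$, take a fresh counter
$T$ of $4L$ sellers and post $y-T(j)$ for $0\le j\le 4L$. The resulting moves
depend only on the value of $y$ and on the counter. If the counter is full,
they determine the value of $y$.

The first lemma hides everything about a group of bits except one residue. It
does so by adding noise that is spread along a lattice, an idea familiar from
lattice cryptography \cite{MR}. Here the lattice must have a basis of $0$-$1$
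vectors.

\begin{lemma}\label{lem-block}
Fix integers $q\ge2$ and $d\ge 1$, and let $D=d+q+1$. Let $z_1,\ldots,z_d$ be
distinct bits, let $a_1,\ldots,a_d$ be integers, and let $N\ge1$. There are
forms $y=(y_1,\ldots,y_D)$ in the $z_i$ and $DN$ fresh buyers, and constants
$c_1,\ldots,c_D\in\{1,\ldots,q\}$, with the following properties:
\begin{enumerate}
\item $\sum_i c_iy_i\equiv\sum_i a_iz_i\pmod q$ always holds.
\item Each $y_i$ lies in $[-1,DN]$, and for each fixed $z$ it is negative
with probability at most $2^{-N}$.
\item For each attainable residue $Y$ there is a distribution $Q_Y$ such
that, for every fixed $z$ with $\sum_i a_iz_i\equiv Y$, the distribution of
$y$ is within $O(1/\sqrt N)$ of $Q_Y$. The implied constant depends only on
$q$ and $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi_i$ be $+1$ if $z_i$ is a buyer and $-1$ if it is a seller. For
$i\le d$, choose $c_i\equiv\pi_ia_i\pmod q$. Let $E=\{d+1,\ldots,D\}$, and
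put $c_i=1$ for $i\in E$. The vector
$v=(\pi_1z_1,\ldots,\pi_dz_d,0,\ldots,0)\in\mathbb{Z}^D$ then satisfies
$c\cdot v\equiv\sum_ia_iz_i$.

For $j\le d$, let $\bb_j$ be the indicator vector of the set consisting of
$j$ and the first $q-c_j$ elements of $E$. For $j\in E$, let $\bb_j$ be the
indicator vector of $E\setminus\{j\}$. In both cases $c\cdot\bb_j=q$. Let
each $B_j$ be a sum of $N$ fresh buyers, and set
\[
y=v+\sum_{j=1}^D B_j\bb_j .
\]
Each $y_i$ is a form, and Property~1 holds. Property~2 holds because
$y_i=\pi_iz_i+B_i$ for $i\le d$, while each other $y_i$ is a sum of fewer
than $D$ of the $B_j$.

For Property~3, let $v$ and $v'$ come from two settings of $z$ with the same
residue. Put $\lambda_j=v_j-v'_j$ for $j\le d$. The vector
$\xi=v-v'-\sum_{j\le d}\lambda_j\bb_j$ is supported on $E$ and satisfies
$c\cdot\xi\equiv0$, so its coordinates sum to $q\nu$ for an integer $\nu$.
Put $\lambda_j=\nu-\xi_j$ for $j\in E$. These $q+1$ numbers sum to $\nu$, so
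coordinate $i\in E$ of $\sum_{j\in E}\lambda_j\bb_j$ is
$\nu-\lambda_i=\xi_i$. Hence $v-v'=\sum_{j=1}^D\lambda_j\bb_j$, where the
integers $\lambda_j$ are bounded in terms of $q$ and $d$.

Replacing $v'$ by $v$ thus has the same effect on $y$ as shifting each $B_j$
by $\lambda_j$. By unimodality, $\Delta(B_j,B_j+1)$ equals the largest point
probability of $B_j$, which is at most $1/\sqrt N$. So the two distributions
of $y$ are within $\sum_j|\lambda_j|/\sqrt N$ of each other. Take $Q_Y$ to be
the distribution for any one setting with residue $Y$.
\end{proof}

We call these forms a \emph{block} for $\sum_ia_iz_i\bmod q$ with
\emph{noise} $N$.

\subsection{Conditional Trading without Watching the Price}\label{sec-locks}

Under the FI rule, a lone order is visible when the other orders cancel, and
invisible when it joins a side that is already ahead. We use this to
implement a conditional disclosure of a secret, in the sense of Gertner et
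al.\ \cite{GIKM}.

Let $e_1,\ldots,e_k$ be forms, and let $\sigma$ be the parity of a given set
of bits. A \emph{lock} on $\sigma$ with conditions $e_1,\ldots,e_k$ and noise
$N$ is built in two steps.
\begin{enumerate}
\item For each $i$, take a fresh buyer $z_i$ and a fresh seller $z'_i$,
called \emph{keys}, and post $e_i+z_i$ and $e_i-z'_i$. Let $\mu$ denote these
$2k$ moves.
\item Publish the forms of a block modulo $2$, with noise $N$, for
$\beta=\sigma\oplus\bigoplus_i(z_i\oplus z'_i)$.
\end{enumerate}
The lock is \emph{open} if $e_1=\cdots=e_k=0$, and \emph{closed} otherwise.

\begin{lemma}\label{lem-lock}
Fix the values of all bits introduced before the lock. If the lock is open,
then $\mu$ and $\beta$ determine $\sigma$. If it is closed, then the
distribution of $(\mu,\beta)$ depends only on the values of $e_1,\ldots,e_k$,
and not on $\sigma$.
\end{lemma}
\begin{proof}
If the lock is open, the moves are $z_i$ and $-z'_i$, so all keys can be read
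off. If it is closed, some $e_i$ is nonzero. When $e_i\ge1$, the move
$\sgn(e_i+z_i)$ is $+1$ for both values of $z_i$. When $e_i\le-1$, the move
$\sgn(e_i-z'_i)$ is $-1$ for both values of $z'_i$. Either way some key has
no effect on $\mu$, so $\beta$ is uniform and independent of $\mu$.
\end{proof}

The condition that we shall need is a congruence with coefficients larger
than $1$. The next lemma expresses it by equations between forms.

\begin{lemma}\label{lem-test}
Let $y_1,\ldots,y_D$ be forms with values in $[-1,DN]$, where $D\le15$, and
let $c_1,\ldots,c_D\in\{1,\ldots,8\}$. Using $O(1)$ fresh counters of length
$32D^2N$, one can write down $O(N)^{O(1)}$ lists of $O(1)$ forms each, with
the following properties:
\begin{enumerate}
\item The value of each listed form is determined by $y$ and the counters.
\item If all forms in some list vanish, then $\sum_ic_iy_i\equiv0\pmod4$.
\item If $\sum_ic_iy_i\equiv0\pmod4$, no $y_i$ is negative, and the counters
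are full, then all forms in some list vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a seller counter $U_{i,l}$ for each $i\le D$ and $l\le c_i$, four buyer
counters $V_1,\ldots,V_4$, and one seller counter $W$. There is one list for
each way of choosing an argument for every counter. Suppressing these
arguments, the list consists of the forms
\[
y_i-U_{i,l}\ \ (\mbox{all }i,l),\qquad
V_a-W\ \ (1\le a\le4),\qquad
\sum_{a=1}^4V_a-\sum_{i,l}U_{i,l}.
\]
Property~1 is clear. If all these forms vanish, then
$\sum_ic_iy_i=\sum_{i,l}U_{i,l}=\sum_aV_a=4W$, which gives Property~2. A full
counter takes every integer value in $[0,8D^2N]$. So under the hypotheses of
Property~3, we can choose the arguments to make $U_{i,l}=y_i$ and
$V_a=W=\frac14\sum_ic_iy_i$.
\end{proof}

\subsection{A Nonlinear Gate}\label{sec-gate}

Our source of nonlinearity is a carry. Add a uniform two-bit number to the
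sum of three hidden bits. The two low-order bits of the result are uniform,
and if both are zero, the carry is the OR of the hidden bits. In the other
cases the carry must stay secret, and the locks see to this.

\begin{lemma}\label{lem-gate}
Let $g(w,\rho)=\OR(w)\oplus\bigoplus_i\rho_i$, where $w$ consists of one to
three bits and $\rho$ of at most two further bits, each declared a buyer or a
seller. For $0<\delta<1$, one can construct in time polynomial in $1/\delta$
a one-sided passive FI market that $\delta$-encodes $g$, and also an active
PI market that does so.
\end{lemma}
\begin{proof}
The passive market consists of $R$ \emph{attempts} with disjoint sets of
fresh bits. The parameters $R$ and $N$ are chosen below. An attempt takes
fresh buyers $u_1,u_2,u_3$ and defines
\[
Y=\bigl(|w|+u_1+2u_2+4u_3\bigr)\bmod 8,
\qquad
\sigma=u_3\oplus\bigoplus\nolimits_i\rho_i,
\]
where $|w|$ is the number of ones in $w$. It publishes the forms $y$ of a
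block for $Y$ with noise $N$. This block has $D\le15$. Lemma~\ref{lem-test},
applied to $y$ and the constants $c_i$ of the block, gives some number
$\Lambda$ of lists. For each list, the attempt builds a lock on $\sigma$
with that list as its conditions and with noise $N'=\Lambda^2N$. Every block
in this construction is on $O(1)$ bits.

Observe that
\begin{equation}\label{eq-carry}
Y\equiv0\pmod 4\quad\Longrightarrow\quad \sigma=g(w,\rho)\oplus (Y/4).
\end{equation}
Indeed, in this case $|w|+u_1+2u_2$ is a multiple of $4$ in $[0,6]$. It is
$0$ if $|w|=0$, since $u_1+2u_2\le3$, and it is $4$ otherwise. Hence
$Y/4=\OR(w)\oplus u_3$.

\medskip\noindent{\it Decoding.}
The history shows whether all counters of an attempt are full. If they are,
it determines $y$, hence $Y$ and the set of open locks, and it determines the
bit $\beta$ of every lock. Call the attempt \emph{usable} if all its counters
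are full and some lock is open. In a usable attempt, Lemma~\ref{lem-lock}
gives $\sigma$, Lemma~\ref{lem-test} gives $Y\equiv0\pmod4$, and
(\ref{eq-carry}) gives $g(w,\rho)$. The decoder outputs this value if there
is a usable attempt, and $\perp$ otherwise. It is never wrong.

For every input, $Y$ is uniform modulo $8$. An attempt has polynomially many
counters in $N$, each of length at least $N$. So the probability that some
counter is not full, or that some $y_i$ is negative, tends to $0$ as $N$
grows. By Lemma~\ref{lem-test}, an attempt is usable with probability at
least $1/4-o(1)$, which exceeds $1/5$ for large $N$. With
$R=\lceil5\ln(1/\delta)\rceil$, the outcome $\perp$ has probability at most
$\delta$.

\medskip\noindent{\it Privacy.}
Fix the input $(w,\rho)$ and consider one attempt. Its history is a fixed
function of $y$, the counters, and, for each lock $\lambda$, the moves
$\mu_\lambda$ and the values $y^\lambda$ of the forms in that lock's block.
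We proceed in three steps.

First, replace each $y^\lambda$ by an independent sample from the
distribution $Q_{\beta_\lambda}$ of its block. The noise bits of that block
affect nothing in the above list except $y^\lambda$. So by
Lemma~\ref{lem-block}, the distribution of the history changes by
$O(\Lambda/\sqrt{N'})=O(1/\sqrt N)$.

Second, condition on $u_1,u_2,u_3$, on the noise bits of $y$, and on the
counters. The pairs $(\mu_\lambda,\beta_\lambda)$ are then independent. The
distribution of each is determined by $\sigma$ and the values of its
conditions, and those values are functions of $y$ and the counters. By
Lemma~\ref{lem-lock}, $\sigma$ matters only if the lock is open. In that case
$Y\equiv0\pmod4$, so by (\ref{eq-carry}) $\sigma$ is a function of $y$ and
$g(w,\rho)$. The counters are independent of $y$. Hence the modified history
is obtained from $y$ by a randomized map that depends on the input only
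through $g(w,\rho)$.

Third, since $Y$ is uniform, Lemma~\ref{lem-block} shows that $y$ is within
$O(1/\sqrt N)$ of the mixture $\frac18\sum_YQ_Y$ for its block. This mixture
does not depend on the input.

It follows that two inputs with the same value of $g$ give histories of the
whole market that are within $O(R/\sqrt N)$ of each other. This is at most
$\delta$ for a suitable $N=O(R^2/\delta^2)$. On input $b$, the simulator runs
the market with $w_1=b$ and all other input bits zero.

\medskip\noindent{\it The active PI market.}
Here posting a form reveals exactly its value, so there are no counters, and
the traders need no locks. An attempt posts $y$. If the prices show that
$Y\equiv0\pmod4$, it then posts a block for $\sigma$ modulo $2$ with noise
$N$, and otherwise everyone holds on those days. Decoding again uses
(\ref{eq-carry}). For privacy, replace the second block by a sample from
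$Q_\sigma$. This sample is needed only when $\sigma=g(w,\rho)\oplus(Y/4)$,
and the third step above finishes the argument.
\end{proof}

\subsection{Branching Programs and Circuits}\label{sec-programs}

We pass from gates to polynomials by a chain of masks, as in the locality
construction of \cite{AIK}.

\begin{lemma}\label{lem-cubic}
Let $f$ be a list of polynomials of degree at most $3$ over $\mathrm{GF}(2)$,
with description length $s$, and let each variable be declared a buyer or a
seller. In time polynomial in $s$ and $1/\epsilon$, one can construct a
one-sided passive FI market that $\epsilon$-encodes $f$, and also an active
PI market that does so.
\end{lemma}
\begin{proof}
By inclusion-exclusion, a nonconstant monomial is the exclusive-or of the ORs
of the nonempty subsets of its variables. So each nonconstant polynomial $p$
in the list can be written as $p(0)\oplus O_1\oplus\cdots\oplus O_J$, where
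each $O_j$ is an OR of one to three variables. Take fresh buyers
$\rho_1,\ldots,\rho_{J-1}$, put $\rho_0=\rho_J=0$, and let
$g_j=O_j\oplus\rho_{j-1}\oplus\rho_j$. For fixed $x$, the vector
$(g_1,\ldots,g_J)$ is uniform among those of parity $p(x)\oplus p(0)$, and
the vectors of different polynomials are independent.

Let $M=O(s)$ be the total number of functions $g_j$. Encode each by
Lemma~\ref{lem-gate} with $\delta=\epsilon/M$, on separate days and with
separate fresh bits. The decoder outputs $\perp$ if any gate does, and
otherwise takes parities. The simulator samples the vectors
$(g_1,\ldots,g_J)$ from $f(x)$ and applies the simulators of the gates. Once
$x$ and the masks are fixed, the histories of the gates are independent, so
both errors are at most $M\delta$.
\end{proof}

\begin{theorem}\label{thm-passive}
Let the output bits of a function $f$ on $\bits^n$ be given by branching
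programs of total size $s\ge n$, and let each input bit be declared a buyer
or a seller. In time polynomial in $s$ and $1/\epsilon$, one can construct a
one-sided passive FI market that $\epsilon$-encodes $f$. In particular, every
function in \nc{} has such an encoding of size polynomial in $n$ and
$1/\epsilon$.
\end{theorem}
\noindent{\it Remark.} The degree of the polynomial is large, mainly because
of Lemma~\ref{lem-test}. We have not tried to reduce it.
\smallskip
\begin{proof}
We use the following result of Ishai and Kushilevitz \cite{IK02} (see also
\cite{AIK}). From the branching programs one can construct, in polynomial
time, a list $\hat f(x,r')$ of polynomials of degree at most $3$ over
$\mathrm{GF}(2)$, a decoder, and a simulator. The decoder recovers $f(x)$
from $\hat f(x,r')$ for all $x$ and $r'$. The simulator, given $f(x)$,
samples exactly the distribution of $\hat f(x,r')$ for uniform $r'$.

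Let $r'$ consist of fresh buyers, apply Lemma~\ref{lem-cubic} to $\hat f$,
and compose the two decoders and the two simulators. The last assertion holds
because functions in \nc{} have branching programs of polynomial size.
\end{proof}

Active traders can use the outcome of one gate to set up the next. They can
therefore evaluate any circuit on masked values, in the manner of Beaver
\cite{Beaver}.

\begin{theorem}\label{thm-active}
Let $f$ be given by a Boolean circuit of size $s$. Under either price rule,
one can construct in time polynomial in $s$ and $1/\epsilon$ an active market
that $\epsilon$-encodes $f$.
\end{theorem}
\begin{proof}
We may assume that the circuit has $s$ NAND gates and that its outputs are
distinct gates. Each wire $i$ will carry the value $x_i\oplus\kappa_i$, where
$x_i$ is a population and $\kappa_i$ is public. For an input wire,
$\kappa_i=0$. The market runs one stage per gate, in topological order. For a
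gate $k$ with inputs $i$ and $j$, it takes a fresh bit $x_k$ and runs a
$\delta$-encoding, from Lemma~\ref{lem-cubic}, of the polynomial
\[
\kappa_k=x_k\oplus\NAND(x_i\oplus\kappa_i,\;x_j\oplus\kappa_j)
\]
in $x_i,x_j,x_k$. The traders decode $\kappa_i$ and $\kappa_j$ from the
earlier prices to decide which of four encodings to run. The four use
separate fresh bits and are padded with idle days to the same length. If a
stage decodes to $\perp$, everyone holds from then on and the decoder outputs
$\perp$. At the end, $x_k$ is posted for each output gate $k$, which reveals
$f(x)$. The decoder is never wrong, and it fails with probability at most
$s\delta$.

For privacy, consider the run in which the traders always use the true
$\kappa$ and never stop. It differs from the real run with probability at
most $s\delta$. Given $x$ and all the $x_k$, its stages are independent, and
each is within $\delta$ of a simulation that uses only $\kappa$. For fixed
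$x$, the bits $\kappa_k$ of the gates are independent and uniform, and the
posted bits $x_k$ are determined by $\kappa$ and $f(x)$. So a simulator that
draws these $\kappa_k$ uniformly has error at most $2s\delta$. Take
$\delta=\epsilon/(2s)$.
\end{proof}

\subsection{Two Limits on Passive Markets}\label{sec-limits}

The error in Theorem~\ref{thm-passive} cannot be made negligible at
polynomial size. Whatever a passive market reveals about one strategy, it
also leaks a little on a single day.

\begin{theorem}\label{thm-error}
Consider a passive FI market with $t$ days.
\begin{enumerate}
\item If some function of the history equals $X_1$ with probability
$\frac12+\eta$, then some function of a single move equals $X_1$ with
probability at least $\frac12+\frac{\eta}{2t}$.
\item If the market $\epsilon$-encodes $X_1\oplus X_2$, then
$t\ge\frac{1-\epsilon}{4\epsilon}$.
\end{enumerate}
\end{theorem}
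\begin{proof}
Let $H^0$ and $H^1$ be the histories with $X_1=0$ and $X_1=1$, the other
populations being uniform and shared. Let $\gamma=\Pr[H^0\ne H^1]$. On some
day $j$, the two moves differ with probability at least $\gamma/t$. The
integer $H^1_j-H^0_j$ is always zero or of the sign of $S^1_j$, so the means
of the two moves differ by at least $\gamma/t$. As moves lie in $[-1,1]$,
\[
\Delta(H^0_j,H^1_j)\ge\frac{\gamma}{2t}.
\]
In the first case, $\gamma\ge\Delta(H^0,H^1)\ge2\eta$, and the best guess
from day $j$ succeeds with probability
$\frac12+\frac12\Delta(H^0_j,H^1_j)$. In the second case, $H^0\ne H^1$
whenever $\Dec(H^0)\ne{\perp}$, so $\gamma\ge1-\epsilon$. Both $H^0$ and
$H^1$ are within $\epsilon$ of the simulator's output on a uniform bit. Hence
$(1-\epsilon)/(2t)\le2\epsilon$.
\end{proof}

Nor does Theorem~\ref{thm-passive} extend to the PI rule, at any size.

\begin{theorem}\label{thm-pi}
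No passive PI market $\epsilon$-encodes $x_1\wedge x_2$ with $\epsilon<1/5$.
\end{theorem}
\begin{proof}
The history is $x_1a+x_2b+Z$, where $a$ and $b$ are fixed vectors and $Z$
depends only on $r$. By privacy, $Z+a$ and $Z+b$ are each within $2\epsilon$
of $Z$. Translation preserves $\Delta$, so $Z+a+b$ is within $4\epsilon$ of
$Z$. The decoder outputs $0$ on $Z$ with probability at least $1-\epsilon$,
and never does so on $Z+a+b$. Thus $1-\epsilon\le4\epsilon$.
\end{proof}

\section{Predicting the Market on Typical Histories}\label{sec-prediction}

From now on the history is generated by the market. Section~\ref{sec-owf}
asks when an efficient forecaster must do worse than an unbounded one.
Section~\ref{sec-szk} asks how hard it is to tell whether even an unbounded
forecaster does well.

\subsection{The Hard Case for Typical Prediction: One-Way Functions}
\label{sec-owf}

In this section, markets and functions come in nonuniform families indexed by
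$n$, and have size polynomial in $n$. An \emph{efficient} algorithm is a
family of randomized circuits of polynomial size. In particular, it may
depend on the strategies. All bounds are asserted for sufficiently large $n$.

\begin{definition}\rm
A family of markets has a \emph{prediction gap} if there is a polynomial $p$
such that every efficient algorithm that guesses the last move from the
earlier ones has success probability at least $1/p(n)$ below that of the best
unbounded guess.
\end{definition}

A step of the \emph{lazy random walk} is $+1$, $0$, or $-1$ with
probabilities $\frac14$, $\frac12$, and $\frac14$.

\begin{definition}\rm
Let $\ell$ and $p$ be polynomials. Write the history of a market as $(H,Z)$,
where $Z$ consists of the last $\ell(n)$ moves. A family of markets is
\emph{$(\ell,p)$-deceptive} if:
\begin{enumerate}
\item some function of $H$ equals $Z$ with probability at least $1-1/p(n)$;
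\item no efficient algorithm distinguishes $(H,Z)$ from $(H,Z')$ with
advantage greater than $1/p(n)$, where $Z'$ consists of $\ell(n)$ steps of a
lazy random walk independent of $H$.
\end{enumerate}
\end{definition}

A function $f$ is \emph{one-way} if every efficient algorithm finds a
preimage of $f(x)$, for uniform $x$, with negligible probability. It is
\emph{distributionally one-way} if there is a polynomial $p$ such that every
efficient $I$ satisfies
$\Delta\bigl((I(f(x)),f(x)),(x,f(x))\bigr)>1/p(n)$. We need three known
facts.
\begin{itemize}
\item[F1] If a one-way function exists, then so does a pseudorandom generator
that stretches its seed by one bit \cite{HILL}. If the function is in \nc,
the generator can be taken in \nc{} \cite{HRV}.
\item[F2] If a distributionally one-way function exists, then so does a
one-way function \cite{ILuby}. If the former is in \nc, the latter can be
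taken in \nc{} \cite{AIK}.
\item[F3] If every efficient algorithm inverts $f$ with probability less than
$1/2$, then $f$ applied in parallel to a suitable polynomial number of
independent inputs is one-way \cite{Yao}.
\end{itemize}

\begin{theorem}\label{thm-equivalence}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There is a one-way function in \nc.
\item[\rm(b)] For all polynomials $\ell$ and $p$, there is an
$(\ell,p)$-deceptive family of one-sided passive FI markets.
\item[\rm(c)] Some family of passive FI markets has a prediction gap.
\item[\rm(d)] There is a one-way function each of whose output bits is an
unweighted monotone threshold function, i.e., the indicator of
$\sum_{i\in A}x_i\ge\theta$ for some set $A$ and integer $\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). By F1, there is a generator
$G:\bits^k\to\bits^{k+1}$ in \nc, where $k=k(n)$. As in \cite{Goldreich}, we
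use it to obtain two distributions that are far apart but indistinguishable.
For a bit $b$, seeds $s_1,\ldots,s_n$, and a string $u$ of length $n(k+1)$,
let
\[
C(b;s_1,\ldots,s_n,u)=
\begin{cases}
(G(s_1),\ldots,G(s_n)) & \mbox{if } b=0,\\
u & \mbox{if } b=1.
\end{cases}
\]
Let $f$ apply $C$ to $2\ell$ disjoint inputs, and let
$b=(b_1,\ldots,b_{2\ell})$ list their first bits. Then $f$ is in \nc. Declare
each $b_{2i-1}$ a buyer and each $b_{2i}$ a seller. Let $H$ be the history of
an $\epsilon$-encoding of $f$ from Theorem~\ref{thm-passive}, with
$\epsilon=1/(4p)$. Then post $b_{2i-1}-b_{2i}$ for $i=1,\ldots,\ell$, and let
$Z$ be these last moves.

The values of $C$ with first argument $0$ form at most a $2^{-n}$ fraction of
all strings. Testing membership in this set recovers $b$ from the value of
$f$, except with probability $2\ell\,2^{-n}$. So a function of $H$ equals $Z$
except with probability $\epsilon+2\ell\,2^{-n}\le1/p$.

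Write $F$ for the value of $f$, let $U$ be a uniform string of the same
length, and let $b'$ be an independent copy of $b$. By a hybrid argument over
the seeds, $(F,b)$ is computationally indistinguishable from $(U,b)$, and
$(F,b')$ from $(U,b')$. The pairs $(U,b)$ and $(U,b')$ have the same
distribution. Hence $(\Sim(F),b)$ and $(\Sim(F),b')$ are computationally
indistinguishable. They are within $\epsilon$ of $(H,b)$ and $(H,b')$,
respectively. The differences $b'_{2i-1}-b'_{2i}$ are the steps of a lazy
random walk independent of $H$. So every efficient algorithm has advantage at
most $2\epsilon$ plus a negligible term, which is less than $1/p$.

\medskip
(b)$\Rightarrow$(c). Take $\ell=1$ and $p=10$. An unbounded guess succeeds
with probability at least $0.9$. An independent lazy step can be guessed with
probability at most $1/2$, so an efficient guess of the true move succeeds
with probability at most $0.6$.

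\medskip
(c)$\Rightarrow$(a). We predict by sampling preimages, following Impagliazzo
and Levin \cite{ILevin}. Let the gap be $1/p$. Let $H(X)$ consist of all
moves but the last, and let $Z(X)$ be the last move. Each move is the sign of
a sum, so the map $H$ is in \nc. By F2, it suffices to show that $H$ is
distributionally one-way.

If it is not, then for some efficient $I$ and infinitely many $n$, the pair
$(I(H),H)$ is within $1/(8p)$ of $(X,H)$. Consider the forecaster that runs
$I(H)$ independently $K=36p^2$ times and outputs the most frequent value of
$Z(I(H))$. Let $\pi$ be the distribution of $Z(X)$ given $H$, let $\pi'$ be
that of $Z(I(H))$ given $H$, and let $\pi''$ be the empirical distribution of
the $K$ samples. These are distributions on three points. The forecaster's
success probability falls short of the optimum by at most
\[
\mathbb{E}\|\pi-\pi''\|_1
\le\mathbb{E}\|\pi-\pi'\|_1+\mathbb{E}\|\pi'-\pi''\|_1
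\le\frac{2}{8p}+\frac{3}{2\sqrt K}=\frac1{2p},
\]
which contradicts the gap.

\medskip
(a)$\Rightarrow$(d). Let $f$ be one-way and in \nc, and let $H(x,r)$ be the
history of a $\frac1{10}$-encoding of $f$ from Theorem~\ref{thm-passive}.
Since the decoder is never wrong, $H(x',r')=H(x,r)$ implies $f(x')=f(x)$
whenever this history does not decode to $\perp$. Suppose that an efficient
$I$ inverts $H$ with probability at least $1/2$ for infinitely many $n$. For
those $n$, running $I$ on $\Sim(f(x))$ inverts $f$ with probability at least
$\frac12-\frac2{10}$, which is impossible. So by F3, a parallel repetition of
$H$ is one-way.

Write each move $\sgn(e)$ as the two bits indicating $e\ge1$ and $e\ge0$, and
complement every seller's bit in the input. These relabelings preserve
one-wayness. Since the market is one-sided, every output bit now has the
required shape.

\medskip
(d)$\Rightarrow$(a). Such threshold functions are in \nc.
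\end{proof}

\begin{theorem}\label{thm-active-equivalence}
Under either price rule, the following are equivalent: one-way functions
exist; for all polynomials $\ell$ and $p$, some family of active markets is
$(\ell,p)$-deceptive; some family of active markets has a prediction gap.
\end{theorem}
\begin{proof}
Repeat the cycle (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a), with
Theorem~\ref{thm-active} in place of Theorem~\ref{thm-passive} and with the
general versions of F1 and F2. The last $\ell$ days produce the same moves
under both rules. The history of an active market is computed from $X$ by a
circuit of polynomial size. Under the PI rule, a move has up to $2h+1$ values
rather than three, so the forecaster takes $K=4(2h+1)^2p^2$ samples.
\end{proof}

\subsection{Market Predictability Is \szkl-complete}\label{sec-szk}

Let $H$ consist of all moves of a market but the last, and let $B$ indicate
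whether the price rises on the last day. The \emph{edge} of the market is
\[
\mathbb{E}\,\bigl|\Pr[B=1\mid H]-\Pr[B=0\mid H]\bigr| .
\]
This is the expected gain of the best unbounded forecaster who bets one
dollar on $B$ at even odds. The \emph{market predictability problem} is:
\begin{itemize}
\item Input: a market whose edge is promised to be greater than $2/3$ or less
than $1/3$.
\item Question: Is the edge greater than $2/3$?
\end{itemize}

The problem \emph{Statistical Difference} (SD) asks whether two given
circuits $F_0$ and $F_1$, on uniform inputs, satisfy $\Delta(F_0,F_1)>2/3$ or
$\Delta(F_0,F_1)<1/3$. Sahai and Vadhan \cite{SV} proved it complete for
\szk, the class of promise problems with statistical zero-knowledge proofs.
Let $\mathrm{SD_{BP}}$ be the version in which each output bit is given by a
branching program. Dvir, Gutfreund, Rothblum, and Vadhan \cite{DGRV} (see
also \cite{AGMTW}) proved it complete for \szkl, the subclass in which the
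honest verifier and its simulator use logarithmic space.

\begin{theorem}\label{thm-szk}
Under polynomial-time many-one reductions, market predictability for passive
FI markets is equivalent to $\mathrm{SD_{BP}}$, and so is complete for
\szkl. This holds even for one-sided markets. For active markets, under
either price rule, it is equivalent to SD, and so is complete for \szk.
\end{theorem}
\begin{proof}
Given a market, let $F_0(X)=(H,B)$ and $F_1(X)=(H,1-B)$. Then
\[
\Delta(F_0,F_1)=\sum_{v}\bigl|\Pr[H=v,\,B=1]-\Pr[H=v,\,B=0]\bigr|,
\]
which is the edge. For a passive FI market, each output bit is computed by a
branching program of size $O(h^2)$ that keeps a running sum. For an active
market, $F_0$ and $F_1$ have circuits of polynomial size.

In the other direction, let $(F_0,F_1)$ be given, padded to a common input
length. The polarization lemma of \cite{SV} changes the promise to
$\Delta>0.9$ or $\Delta<0.1$. For these constants it uses a constant number
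of copies of $F_0$ and $F_1$, selected by a constant number of new input
bits, so it maps branching programs to branching programs.

Let $f(b,x)=F_b(x)$. Encode $f$ with $\epsilon=1/20$, by
Theorem~\ref{thm-passive} for branching programs and by
Theorem~\ref{thm-active} for circuits, with $b$ a buyer. Add a last day on
which $b$ alone trades. Then $B=b$, and the edge is $\Delta(H^0,H^1)$, where
$H^b$ is the earlier history conditioned on $b$. The simulator shows that
$\Delta(H^0,H^1)\le\Delta(F_0,F_1)+2\epsilon$, and the decoder shows that
$\Delta(H^0,H^1)\ge\Delta(F_0,F_1)-2\epsilon$. So the edge is greater than
$0.8$ in the first case and less than $0.2$ in the second.
\end{proof}

\section{Future Research Directions}\label{sec-future}

Of the four combinations of strategy type and price rule, passive PI markets
remain uncharacterized. Theorem~\ref{thm-pi} rules out our method for them,
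but it does not rule out computing on secrets that are spread over many
populations. Does every one-way function in \nc{} yield a passive PI market
with a prediction gap? A positive answer would give distributionally one-way
functions that are linear over the integers, from a general assumption.

Theorem~\ref{thm-error} shows that a passive FI market cannot determine a
single population while hiding it up to negligible advantage. We do not know
whether the same is true of a move in which many strategies take part.

Finally, our markets are engineered, and their warm-up period is long and
visibly structured. It would be interesting to find the least number of
strategies needed to encode a branching program of a given size, and to learn
whether Theorem~\ref{thm-equivalence} survives when each strategy may trade
on only a bounded number of days.

\end{document}
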